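# Envelope-based sparse reduced-rank regression with many responses: the oracle property under a sharp growth condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Balakrishnan and He [10] joined the envelope model to sparse reduced-rank regression. They obtained the oracle property for fixed numbers $r$ of responses and $p$ of predictors, and selection consistency alone for $r=o(\sqrt n)$ and polynomially growing $p$. We construct an estimator that selects the $q$ active predictors exactly and is asymptotically normal, with the efficient covariance of the normal oracle model, in the range $r+q\log p=o(n)$. The envelope dimension is fixed. The immaterial covariance matrix is arbitrary, no eigengap or sparsity across responses is required, and the errors need not be normal. The condition on $r$ is sharp: if $r/n$ stays away from zero, no estimator attains the efficient variance uniformly. We also show that likelihood-based envelope estimators, including that of [10], can lose the $\sqrt n$ rate once $r$ grows faster than $n^{3/4}$.

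*Keywords:* Asymptotic efficiency, Bias reduction, Envelope model, Oracle property, Reduced-rank regression

*2020 MSC:* Primary 62H12, 62F12, Secondary 62J07

## 1. Introduction

This paper concerns the regression model
$$Y_i=\alpha+\beta X_i+\varepsilon_i,\qquad i\in\{1,\dots,n\},\tag{1}$$
with responses $Y_i\in\mathbb R^r$, nonrandom predictors $X_i\in\mathbb R^p$, and i.i.d. errors with mean zero and positive definite covariance matrix $\Sigma$. The target $\beta\in\mathbb R^{r\times p}$ has low rank and few nonzero columns. We ask how fast $r$ may grow if $\beta$ is still to be estimated with the precision given by fixed-dimensional envelope theory.

### 1.1. Notation and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_k$ for the $k$th largest singular value, and $A^+$ for the Moore–Penrose inverse. The $j$th column and row of a matrix $A$ are $A_j$ and $A^j$, and $A-z$ means $A-zI$. An index set used as a subscript selects columns of a coefficient matrix, rows of a design matrix, or a principal submatrix of a Gram matrix.

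The active set is $\mathcal A=\{j:\beta_j\ne0\}$, and $q=|\mathcal A|$. The Gram matrix of the full sample is $M^*=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^T$. Orders of matrices refer to the spectral norm, $a_n\ll b_n$ means $a_n=o(b_n)$, and $c,C$ are positive constants free of $n$.

### 1.2. Review of envelope models

The envelope of Cook et al. [7] is the smallest subspace that contains $\operatorname{span}(\beta)$ and is mapped into itself by $\Sigma$. Let $u$ be its dimension, and let $\Gamma$ and $\Gamma_0$ be orthonormal bases of it and of its orthogonal complement. When $\beta$ has rank $d\ge1$, the reduced-rank envelope model of Cook et al. [5] is
$$\beta=\Gamma\gamma,\qquad\gamma=\eta B,\qquad\Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T,\tag{2}$$
where the material error $\Gamma^T\varepsilon_i$ is independent of the immaterial error $\Gamma_0^T\varepsilon_i$. We take $\eta\in\mathbb R^{u\times d}$ with orthonormal columns. We choose $\Gamma_0=(f_1,\dots,f_{r-u})$ so that $\Omega_0=\operatorname{diag}(\omega_1,\dots,\omega_{r-u})$.

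The efficiency theory in [5, 7] is for fixed dimensions. Su et al. [19] and Zhang et al. [23] treat many responses under sparsity of the envelope basis, and Kwon and Zou [15] study prediction risk with many predictors. We know of no limit theorem giving the efficient covariance when a growing number of responses is active.

### 1.3. Review of sparse reduced-rank regression and bias reduction

Chen and Huang [3] combined a rank constraint with a group penalty. Error rates for this problem were derived by Bunea et al. [2] and Ma et al. [17], and oracle properties by Lian and Kim [16]. Zheng et al. [24] developed inference for the latent factors. These works do not use the link (2) between $\beta$ and $\Sigma$.

Guo et al. [10] did use it. Their Theorem 1 gives $\sqrt n$-consistency, sparsity and asymptotic normality of a local minimizer. It assumes fixed $r$ and $p$, normal errors, and $\sqrt n$-consistent estimators of $\Gamma$ and $\eta$. Their Theorem 3 lets the dimensions grow but concerns selection only. For signals of size $n^{-(1-c)/2}$ with $c\le1$, it allows $r=o(n^{c/2})$ and polynomial $p$.

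For large $r$, the obstacle to a normal limit is bias. Koltchinskii and Zhilova [14] remove it for smooth functionals of a normal mean and covariance, when $r\le n^a$ with $a<1$ and $\Sigma$ is well conditioned. The work closest to ours is that of Koltchinskii et al. [12], which builds on [13]. They use small held-out samples to estimate linear functionals of one isolated eigenvector of a Gaussian covariance efficiently, when the effective rank is $o(n)$. Their Remark 3.1 leaves open whether that condition is necessary. We borrow the idea of a small held-out sample. An envelope, however, can be multidimensional and can share eigenvalues with its complement.

Theorem 1 below extends the oracle property to $r+q\log p=o(n)$, with no assumed preliminary estimator and no condition on $\Omega_0$. Its proof rests on exchangeability of the immaterial errors, which takes the place of Gaussian concentration. Theorem 2 shows that $r=o(n)$ is necessary. Theorem 3 shows that the estimator of [10] cannot cover this range.

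## 2. The proposed estimator and its properties

We first identify the covariance to be attained. For a Gram matrix $M$, put
$$\Lambda=\gamma M\gamma^T,\qquad U(z)=\Lambda+(\Omega-z)^2\Omega^{-1},\qquad\Omega_\eta=\eta(\eta^T\Omega^{-1}\eta)^{-1}\eta^T,$$
and
$$\begin{aligned}V(M)={}&M_{\mathcal A}^{-1}\otimes\Gamma\Omega_\eta\Gamma^T+B_{\mathcal A}^T(BMB^T)^{-1}B_{\mathcal A}\otimes\Gamma(\Omega-\Omega_\eta)\Gamma^T\\&+\sum_{k=1}^{r-u}\omega_k\,\gamma_{\mathcal A}^TU(\omega_k)^{-1}\gamma_{\mathcal A}\otimes f_kf_k^T.\end{aligned}\tag{3}$$
This matrix does not depend on the chosen bases. It is the covariance of [5] for the active predictors, written in a form suited to our proofs.

**Proposition 1.** *Suppose that the errors are normal, $M^*_{\mathcal A}$ is nonsingular, and $\mathcal A$, $u$ and $d$ are known. Then the Cramér–Rao bound for $\operatorname{vec}(\beta_{\mathcal A})$ in model (2) is $V(M^*)/n$.*

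Split the data into a pilot part of size $m$ and a main part of size $N=n-m$, and center each part separately. Write $\tilde X,\tilde Y,\tilde\varepsilon$ for the centered pilot matrices and $X,Y,\varepsilon$ for the main ones, with observations in columns. From now on,
$$\tilde M=\tilde X\tilde X^T/m,\qquad M=XX^T/N,\qquad S=YY^T/N.$$
Let $s$ be an upper bound on $q$. From the pilot part, Section 3 constructs estimators $W,\tilde\Omega,\tilde\gamma,\tilde\eta,\tilde B$ of $\Gamma,\Omega,\gamma,\eta,B$. Only their consistency will be used.

Predictors are selected from the $u$ responses $W^TY$. We use an adaptive group LASSO with weights in $\{0,1\}$, which is a group form of the multi-stage method of Zhang [22]. Starting from $\mathcal A_0=\emptyset$, let
$$F^{(t+1)}\in\arg\min_{F}\Big\{\frac1{2N}\|W^TY-FX\|_F^2+\lambda_n\sum_{j\notin\mathcal A_t}\|F_j\|\Big\},\qquad\mathcal A_{t+1}=\{j:\|F_j^{(t+1)}\|>\tau_n\}.\tag{4}$$

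The envelope is then estimated again from the main part. Put $H=YX^T\tilde\gamma^T/N$ and $\tilde\Lambda=\tilde\gamma M\tilde\gamma^T$. Model (2) gives the approximate relations $H\approx\Gamma\Lambda$ and $S\Gamma\approx H+\Gamma\Omega$. We therefore minimize
$$\|(H-G\tilde\Lambda)(\tilde\Lambda^+)^{1/2}\|_F^2+\|(SG-H-G\tilde\Omega)\tilde\Omega^{-1/2}\|_F^2$$
over all $G\in\mathbb R^{r\times u}$. If $S=\sum_kl_ke_ke_k^T$ is a spectral decomposition, the solution is
$$G=\sum_{k=1}^re_ke_k^TH\tilde\Psi(l_k),\qquad\tilde\Psi(z)=z\tilde\Omega^{-1}\tilde U(z)^{-1},\qquad\tilde U(z)=\tilde\Lambda+(\tilde\Omega-z)^2\tilde\Omega^{-1}.\tag{5}$$

**Algorithm:**

(a) Compute $W,\tilde\Omega,\tilde\gamma,\tilde\eta,\tilde B$ as in Section 3.

(b) Carry out $\lfloor\log_2s\rfloor+2$ iterations of (4), and call the last iterate $\hat F$.

(c) With $L=\tilde\Omega^{-1}\tilde\eta$ and $R=M\tilde B^T$, set $\hat P=\hat FR(L^T\hat FR)^{-1}L^T$.

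(d) Compute $G$ from (5).

(e) Return $\hat\beta=G(W^TG)^{-1}\hat P\hat F$. If a required inverse does not exist, return zero.

**Remark 1.** Step (c) imposes rank $d$ through the generalized Nyström formula of numerical linear algebra [18]. Step (e) replaces the usual orthogonal projection onto the estimated envelope by the oblique projection $G(W^TG)^{-1}W^T$. The bias of $G$ lies, to the relevant order, inside the envelope, and it cancels in this product.

### 2.1. Case when $r/n$ tends to zero

The integers $u$ and $d$ are fixed, and all other quantities may depend on $n$. Let $\xi_i=\Sigma^{-1/2}\varepsilon_i$, and let $x_i$ be the $i$th column of $X$. Let $\nu_j\in\mathbb R^N$ be the residual of $X^j$ regressed on the rows of $X_{\mathcal A\setminus\{j\}}$, scaled to unit length unless it is zero. We assume the following regularity conditions, for a constant $K\ge1$.

**(A1)** The eigenvalues of $\Omega$ and the nonzero singular values of $\gamma$ lie in $[1/K,K]$, and $\sigma_u(\gamma,\Omega\gamma,\dots,\Omega^{u-1}\gamma)\ge1/K$.

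**(A2)** The principal submatrices of $\tilde M$ and $M$ of order at most $2s$ have eigenvalues in $[1/K,K]$. Moreover, $\operatorname{tr}(DMD^T)\ge\|D\|_F^2/K$ whenever $D\in\mathbb R^{u\times p}$ satisfies $\sum_{j\notin J}\|D_j\|\le2\sum_{j\in J}\|D_j\|$ for some $|J|\le2s$. Finally, $\|M_{\mathcal A}-M_{\mathcal A}^*\|\to0$ and $\max_i\|x_{i\mathcal A}\|^2=o(n)$.

**(A3)** One of the following holds:

- (i) $\mathrm E\exp(v^T\xi_1)\le\exp(K\|v\|^2)$ for all $v$;
- (ii) $\mathrm E(v^T\xi_1)^4\le K\|v\|^4$ for all $v$, $\operatorname{Var}\|\xi_1\|^2=o(m)$, and $N\sum_i\nu_{ji}^4\le K$ for all $j$.

**(A4)** $q\le s$ and $r+s\log(2p)\ll m\ll n$.

**(A5)** $\sqrt{\log(2p)/n}\ll\lambda_n\ll\tau_n\ll\min_{j\in\mathcal A}\|\beta_j\|$.

No condition involves $\Omega_0$. Its eigenvalues may diverge, tend to zero, or equal those of $\Omega$. Given the fourth-moment bound, the variance condition in (A3)(ii) holds if $\xi_1$ has independent coordinates in some orthonormal basis, or if $r^2=o(m)$.

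**Theorem 1.** *Under model (1)–(2) and conditions (A1)–(A5), the estimator $\hat\beta$ has the following properties.*

*(a) Consistency:* $\|\hat\beta-\beta\|_F=O_p\big(\sqrt{(r+q)/n}\big)$.

*(b) Exact selection:* $\Pr(\{j:\hat\beta_j\ne0\}=\mathcal A)\to1$.

*(c) Asymptotic normality: let $A\in\mathbb R^{r\times q}$ be any nonrandom sequence of matrices with bounded rank and norm. If $\operatorname{vec}(A)^TV(M^*)\operatorname{vec}(A)\to\sigma^2$, then*
$$\sqrt n\,\operatorname{tr}\{A^T(\hat\beta_{\mathcal A}-\beta_{\mathcal A})\}\xrightarrow{D}N(0,\sigma^2).$$

**Remark 2.** The setting of Theorem 1 of [10] is a special case. For a fixed parameter, (A1) is automatic, because the envelope is spanned by $\beta,\Sigma\beta,\dots,\Sigma^{u-1}\beta$ [6]. With normal errors, we may first apply an orthogonal transformation of the observations that fixes the vector of ones. This turns the centered design into any other with the same Gram matrix. Hence (A2), with $s=p$, can be arranged whenever $M^*$ has a positive definite limit.

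The covariance stated in [10] is a block of the bound for the model with all $p$ predictors. Since $V(M^*)$ is the bound in a submodel, it is no larger. It can be strictly smaller: for $r=1$, the two are $\Sigma\{(M^*)^{-1}\}_{\mathcal A}$ and $\Sigma(M_{\mathcal A}^*)^{-1}$.

**Remark 3.** At signal size $n^{-(1-c)/2}$, part (b) allows $r=o(n)$ and $\log p=o(n^c)$, subject to (A4). Theorem 3 of [10] allows $r=o(n^{c/2})$ and polynomial $p$. That theorem is not formally contained in ours, since it does not assume (A1) and has different design and moment conditions. The order $\sqrt{\log p/n}$ in (A5) cannot be lowered in general, even for one response [21].

### 2.2. Cases when the oracle property fails

Both negative results hold in the simplest envelope model. Take $p=u=d=1$, normal errors, $\alpha=0$, $\sum_iX_i=0$, $\sum_iX_i^2=n$, and
$$\|\beta\|=1,\qquad\Sigma=\beta\beta^T+\omega(I-\beta\beta^T),\tag{6}$$
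with $\omega>0$ fixed. By the transformation in Remark 2, Theorem 1 applies whenever $r=o(n)$. Let $t$ be the first coordinate of $\beta$. The variance that (3) assigns to it is $t^2+(1-t^2)\sigma_\omega^2$, where
$$\sigma_\omega^2=\frac{\omega}{1+(\omega-1)^2}.$$

**Theorem 2.** *In model (6), let $\omega\ne1$ and $\liminf r/n>0$. There are constants $h,c_0>0$ such that every sequence of estimators $\hat t$, even one that uses $\omega$, satisfies*
$$\liminf_{n\to\infty}\ \sup_{\|\beta\|=1,\ |t|\le h/\sqrt n}\mathrm E\min\{n(\hat t-t)^2,4h^2\}\ge\sigma_\omega^2+c_0.$$
*In particular, no estimator satisfies Theorem 1(c) along all parameter sequences.*

By passing to a subsequence, the last conclusion holds whenever $r/n\not\to0$.

We turn to the likelihood-based estimators, computed from the full sample. Let $y$ be the least-squares estimator of $\beta$, and let $S_0$ and $S_1=S_0+yy^T$ be the residual and marginal sample covariance matrices. In model (6), the estimator of [10] is
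$$\check\beta=\varrho\,gg^Ty.$$
Here the unit vector $g$ minimizes $\log(g^TS_0g)+\log(g^TS_1^{-1}g)$, and the penalty determines $\varrho\in[0,1]$. The choice $\varrho=1$ gives the maximum likelihood estimator of [5, 7]. Any ties are broken so that $gg^T$ is equivariant under orthogonal transformations of the responses.

**Theorem 3.** *In model (6), let $\omega=1$ and $n^{3/4}\ll r\ll n$. For every data-dependent $\varrho\in[0,1]$,*
$$\sqrt n\,\beta^T(\check\beta-\beta)\to-\infty\quad\text{in probability}.$$

## 3. Pilot estimation of the envelope

Let $\tilde S=\tilde Y\tilde Y^T/m$. Let $\tilde\beta$ minimize
$$\|\tilde S^{-1/2}(\tilde Y-\beta'\tilde X)\|_F\tag{7}$$
over matrices $\beta'$ with rank at most $d$ and at most $s$ nonzero columns. This is a constrained, whitened form of the joint rank and variable selection in [2]. Put $\tilde\Sigma=(\tilde Y-\tilde\beta\tilde X)(\tilde Y-\tilde\beta\tilde X)^T/m$.

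We use the Krylov description of the envelope [6], with resolvents in place of powers so that large immaterial eigenvalues do no harm. Let $W$ consist of the $u$ leading left singular vectors of
$$\tilde{\mathcal K}=\big((I+\tilde\Sigma)^{-1}\tilde\beta,\dots,(I+\tilde\Sigma)^{-u}\tilde\beta\big).$$
Set $\tilde\Omega=W^T\tilde\Sigma W$ and $\tilde\gamma=W^T\tilde\beta$. Let $\tilde\eta$ consist of the $d$ leading left singular vectors of $\tilde\gamma$, and set $\tilde B=\tilde\eta^T\tilde\gamma$.

**Lemma 1.** *Under (A1)–(A4),*
$$\|\Sigma^{-1/2}(\tilde\beta-\beta)\|_F+\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I\|=o_p(1).\tag{8}$$
*Moreover, the bases $\Gamma$ and $\eta$ can be chosen, as functions of the pilot part, so that*
$$\|(I+\Sigma)^{1/2}(W-\Gamma)\|+\|\tilde\Omega-\Omega\|+\|\tilde\gamma-\gamma\|+\|\tilde\eta-\eta\|+\|\tilde B-B\|=o_p(1).\tag{9}$$

## 4. Selection of $u$ and $d$

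Suppose that only a fixed bound $\bar u\ge u$ is known. Use the rank bound $\bar u$ in (7), and use $\bar u$ blocks in $\tilde{\mathcal K}$. The proof of Lemma 1 shows that $\tilde{\mathcal K}$ is within $o_p(1)$ of a matrix of rank $u$ whose first block has rank $d$. The nonzero singular values of that matrix and of that block exceed some $c>0$.

Counting the singular values of $\tilde{\mathcal K}$ and of its first block above a fixed threshold in $(0,c)$ therefore recovers $u$ and $d$ with probability tending to one. A threshold that tends to zero slowly enough does the same. Theorem 1 remains valid with these estimates.

## 5. Tuning

If $r+s\log(2p)=o(n)$, the choice $m=\lceil\{n(r+s\log 2p)\}^{1/2}\rceil$ meets the growth requirement in (A4). For (A5), one may take $\lambda_n=a_n\sqrt{\log(2p)/n}$ and $\tau_n=a_n\lambda_n$, with $a_n\to\infty$ slowly.

Apart from (7), the algorithm consists of matrix decompositions and convex programs. When $s<p$, problem (7) is a search over subsets, and we do not claim a polynomial-time solution. It may be replaced by any estimator with rank at most $d$, at most $s$ nonzero columns, and $\|\Sigma^{-1/2}(\tilde\beta-\beta)\|_F=o_p(1)$. Our results are asymptotic, and finite-sample tuning is not studied here.

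## Appendix

Throughout, we write
$$P_\eta=\Omega_\eta\Omega^{-1},\qquad\Pi_B=M_{\mathcal A}B_{\mathcal A}^T(BMB^T)^{-1}B_{\mathcal A},\qquad\mathcal P(D)=P_\eta D+(I-P_\eta)D\Pi_B.$$
Direct multiplication gives
$$P_\eta\Omega P_\eta^T=\Omega_\eta,\qquad P_\eta\Omega(I-P_\eta)^T=0,\qquad\Pi_B^TM_{\mathcal A}^{-1}\Pi_B=B_{\mathcal A}^T(BMB^T)^{-1}B_{\mathcal A}.$$
Hence, if $\operatorname{vec}(D)$ has covariance $M_{\mathcal A}^{-1}\otimes\Omega$, the covariance of $\operatorname{vec}\{\Gamma\mathcal P(D)\}$ is the sum of the first two terms of (3).

**Proof of Proposition 1.** In this proof, take $M=M^*$ and discard the inactive predictors. A tangent vector of the model has
$$\dot\beta=\Gamma\dot\gamma+\Gamma_0D\gamma,\qquad\Gamma_0^T\dot\Sigma\Gamma=D\Omega-\Omega_0D.$$
Here $D$ and the diagonal blocks of $\dot\Sigma$ are free, and $\dot\gamma$ ranges over $\{\dot\eta B+\eta\dot B\}$. The information per observation is $\operatorname{tr}(\dot\beta^T\Sigma^{-1}\dot\beta M)+\frac12\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}$. Apart from terms involving only the diagonal blocks of $\dot\Sigma$, this equals
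$$\operatorname{tr}(\dot\gamma^T\Omega^{-1}\dot\gamma M)+\sum_k\omega_k^{-1}D^kU(\omega_k)(D^k)^T.$$
In the inner product defined by the first term, $\mathcal P$ is the orthogonal projection onto $\{\dot\eta B+\eta\dot B\}$. Inverting that term gives the first two terms of (3). Each $U(\omega_k)$ is positive definite by the argument of Lemma 3 below, and inverting the sum gives the third term. □

**Lemma 2.** *Let $P_J$ be the orthogonal projection onto the row space of $\tilde X_J$. Under (A3) and (A4),*
$$\|\Sigma^{-1/2}\tilde\varepsilon\tilde\varepsilon^T\Sigma^{-1/2}/m-I\|+\|\Sigma^{-1/2}\varepsilon\varepsilon^T\Sigma^{-1/2}/N-I\|=o_p(1),\tag{10}$$
$$\max_{|J|\le2s}\|\Sigma^{-1/2}\tilde\varepsilon P_J\|=o_p(\sqrt m).\tag{11}$$

**Proof.** After enlarging $K$, the fourth-moment bound holds in both cases of (A3). Let $l\in\{m,N\}$. For isotropic vectors with this bound and $l\ge2r$, Theorem 1 of Tikhomirov [20] gives, with probability at least $1-1/r$,
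$$\Big\|\frac1l\sum_{i\le l}\xi_i\xi_i^T-I\Big\|\le C\Big[\frac1l\max_{i\le l}\|\xi_i\|^2+\sqrt{r/l}\,\{1+\log^4(l/r)\}\Big].$$
In case (i), the maximum is $O_p(r+\log l)$. In case (ii), it is at most $r+o_p(l)$ by Chebyshev's inequality and a union bound. This settles the case $r>l^{1/4}$. For smaller $r$, the expected squared Frobenius norm of the matrix on the left is at most $Kr^2/l\to0$. Centering changes the matrix by $O_p(r/l)$, so (10) follows.

For (11), take $1/4$-nets of the unit spheres of $\mathbb R^r$ and of the row spaces. The left side is then at most $2\max\sum_{i\le m}w_iv^T\xi_i$. The maximum runs over at most $9^r(9p)^{2s}=e^{o(m)}$ pairs $(v,w)$ of unit vectors, all with $\sum_iw_i=0$.

Fix $t\ge1$. Let $y_i=v^T\xi_i$, and let $\bar y_i$ be $y_i$ clipped to $[-t,t]$, so that $\mathrm E\bar y_i^2\ge1-K/t^2$. By Hoeffding's inequality, each of the bounds
$$\sum_iw_i\bar y_i\le\sqrt m/t,\qquad\sum_i\bar y_i^2\ge m\{1-(K+1)/t^2\}$$
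fails with probability at most $\exp\{-m/(2t^8)\}$. With probability tending to one, they hold for all pairs, and so does $\sum_iy_i^2\le m(1+t^{-2})$. Since $(y_i-\bar y_i)^2\le y_i^2-\bar y_i^2$, the Cauchy–Schwarz inequality gives
$$\sum_iw_iy_i\le(1+\sqrt{K+2})\sqrt m/t.$$
As $t$ is arbitrary, (11) follows. □

**Proof of Lemma 1.** By Lemma 2,
$$\Sigma^{-1/2}\tilde S\Sigma^{-1/2}=I+\Sigma^{-1/2}\beta\tilde M\beta^T\Sigma^{-1/2}+o_p(1).$$
Since $\|\Sigma^{-1/2}\beta\|=\|\Omega^{-1/2}\gamma\|\le C$, both $\tilde S^{-1/2}\Sigma^{1/2}$ and its inverse are $O_p(1)$.

The matrix $D=\tilde S^{-1/2}(\tilde\beta-\beta)\tilde X$ has rank at most $2d$, and $D=DP_J$ for some $|J|\le2s$. Comparing (7) at $\tilde\beta$ and at $\beta$ gives
$$\|D\|_F^2\le2\operatorname{tr}(D^T\tilde S^{-1/2}\tilde\varepsilon)\le2\sqrt{2d}\,\|D\|_F\|\tilde S^{-1/2}\tilde\varepsilon P_J\|.$$
By (11), $\|\Sigma^{-1/2}(\tilde\beta-\beta)\tilde X\|_F=o_p(\sqrt m)$. Together with (A2) and (10), this proves (8).

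Let $T=(I+\Sigma)^{1/2}$ and $Q=T(I+\tilde\Sigma)^{-1}T$. By (8), $Q=I+o_p(1)$ and $T^{-1}(\tilde\beta-\beta)=o_p(1)$. Also,
$$T(I+\tilde\Sigma)^{-l}\tilde\beta=(QT^{-2})^{l-1}QT^{-1}\tilde\beta,\qquad\|T^{-1}\|\le1.$$
Hence $T(\tilde{\mathcal K}-\mathcal K)=o_p(1)$, where
$$\mathcal K=\Gamma(I+\Omega)^{-u}\big((I+\Omega)^{u-1}\gamma,\dots,\gamma\big).$$
The last factor arises from $(\gamma,\dots,\Omega^{u-1}\gamma)$ by a fixed invertible combination of blocks. So $\sigma_u(\mathcal K)\ge c$ by (A1).

It follows that $W=\tilde{\mathcal K}Q'$ for some $Q'=O_p(1)$. Because $\Gamma_0^TT\mathcal K=0$, we get $\Gamma_0^TTW=o_p(1)$. Thus $\Gamma^TW$ is within $o_p(1)$ of an orthogonal matrix, which we absorb into $\Gamma$. This gives $T(W-\Gamma)=o_p(1)$, and (8) then yields the claims for $\tilde\Omega$ and $\tilde\gamma$.

Likewise, $\tilde\eta=\tilde\gamma Q''$ with $Q''=O_p(1)$, so the component of $\tilde\eta$ orthogonal to $\operatorname{span}(\gamma)$ is $o_p(1)$. Rotating $\eta$ gives the last two claims. □

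The first part of the next lemma is a quantitative form of the Hautus test from control theory [11].

**Lemma 3.** *Under (A1) and (A2), there are constants $\rho>\kappa>0$ such that, with $\mathcal D=\{z\in\mathbb C:|z|<\rho,\ |\operatorname{Im}z|>\kappa\}$,*
$$\|U(z)^{-1}\|\le C/(1+|z|^2),\qquad z\notin\mathcal D.\tag{12}$$
*Further, let $Q$ be positive semidefinite and $T=(I+Q)^{1/2}$. If $\|T^{-1}(\hat Q-Q)T^{-1}\|\le\epsilon\le c$, then for $z\in\partial\mathcal D$,*
$$\|T(Q-z)^{-1}T\|\le C,\qquad\|T\{(\hat Q-z)^{-1}-(Q-z)^{-1}\}T\|\le C\epsilon.\tag{13}$$

**Proof.** For $|z|\ge\rho$ with $\rho$ large, the term $z^2\Omega^{-1}$ dominates $U(z)$, and (12) holds. Now let $x\in[-\rho,\rho]$, let $v$ be a real unit vector, and put $t=\{v^TU(x)v\}^{1/2}$. Then $\|\gamma^Tv\|+\|(\Omega-x)v\|\le Ct$. For $l<u$,
$$\|\gamma^T\Omega^lv\|\le|x|^l\|\gamma^Tv\|+\|\gamma\|\,\|(\Omega^l-x^l)v\|\le Ct.$$
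Condition (A1) forces $t\ge c$, so $\|U(x)^{-1}\|\le C$. Since $U$ is uniformly Lipschitz on the disc, the bound extends to $|\operatorname{Im}z|\le\kappa$ for small $\kappa$.

The first bound in (13) holds because $\sup_{x\ge0}(1+x)/|x-z|\le C$ on $\partial\mathcal D$. The second follows by a Neumann series. □

We now condition on the pilot part. By Lemma 1, there are pilot events of probability tending to one on which the left side of (9) is bounded by a deterministic null sequence. It suffices to prove Theorem 1 conditionally along an arbitrary sequence of pilot samples in these events. Until the end of that proof, the pilot quantities are thus nonrandom and (9) holds with $o(1)$.

Put $Z_1=\Gamma^T\varepsilon$ and $Z_0=\Gamma_0^T\varepsilon$. Define $\Delta\in\mathbb R^{(r-u)\times u}$ by its rows,
$$\Delta^k=N^{-1}Z_0^k\{X^T\gamma^T+Z_1^T(I-\omega_k\Omega^{-1})\}U(\omega_k)^{-1}.\tag{14}$$

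**Lemma 4.** *We have $\Gamma^TG=I+o_p(1)$ and $\|\Gamma_0^TG\|_F=O_p(\sqrt{r/n})$. For every nonrandom sequence of unit vectors $a\in\mathbb R^{r-u}$,*
$$a^T\Gamma_0^TG=a^T\Delta+o_p(n^{-1/2})=O_p(n^{-1/2}).$$

**Proof.** Let $\Psi(z)=z\Omega^{-1}U(z)^{-1}$. By (9) and (A2), $\|\tilde U(z)-U(z)\|=o(1)(1+|z|^2)$ uniformly in $z$. Hence (12) also holds for $\tilde U$, and $\tilde\Psi-\Psi=o(1)$ uniformly on $\partial\mathcal D$.

Write $\oint$ for $(2\pi\mathrm i)^{-1}$ times the integral over the positively oriented boundary $\partial\mathcal D$. Suppose $\phi$ is rational, has all its poles in $\mathcal D$, and vanishes at infinity. The residue theorem gives
$$\oint\frac{\phi(z)}{x-z}\,dz=\phi(x)\quad(x\in\mathbb R),\qquad\oint\phi(z)\,dz=\lim_{z\to\infty}z\phi(z).\tag{15}$$
In particular, $G=\oint g(z)\tilde\Psi(z)\,dz$ with $g(z)=(S-z)^{-1}H$.

*The material block.* Take $Q=\Sigma+\Gamma\Lambda\Gamma^T$ in Lemma 3. We have
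$$\mathrm E\|\Sigma^{-1/2}\varepsilon X^T\gamma^T/N\|_F^2=r\operatorname{tr}(\Lambda)/N\to0,$$
and the same holds with $\tilde\gamma$ and $\tilde\Lambda$. Together with (10), this gives $T^{-1}(S-Q)T^{-1}=o_p(1)$ and $T^{-1}(H-\Gamma\Lambda)=o_p(1)$. By (13), uniformly on $\partial\mathcal D$,
$$\Gamma^Tg(z)=g_*(z)+o_p(1),\qquad g_*(z)=(\Omega+\Lambda-z)^{-1}\Lambda.\tag{16}$$
Expanding the right side verifies that $z\Lambda\Omega^{-1}=U(z)+(\Omega+\Lambda-z)(z\Omega^{-1}-I)$. Therefore
$$g_*(z)\Psi(z)=(\Omega+\Lambda-z)^{-1}+(z\Omega^{-1}-I)U(z)^{-1}.\tag{17}$$
The first term on the right has no pole in $\mathcal D$. By (15), $\oint g_*\Psi\,dz=I$, and so $\Gamma^TG=I+o_p(1)$.

*The immaterial block.* Multiplying $(S-z)g(z)=H$ by $\Gamma_0^T$ gives
$$(Z_0Z_0^T/N-z)\Gamma_0^Tg(z)=N^{-1}Z_0\{X^T\tilde\gamma^T-(\gamma X+Z_1)^T\Gamma^Tg(z)\}.$$
Define
$$w(z)=N^{-1/2}Z_0^T(Z_0Z_0^T/N-z)^{-1}a,\qquad w_*(z)=N^{-1/2}Z_0^T(\Omega_0-z)^{-1}a.$$
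Then
$$a^T\Gamma_0^TG=N^{-1/2}\oint w(z)^T\{X^T\tilde\gamma^T-(\gamma X+Z_1)^T\Gamma^Tg(z)\}\tilde\Psi(z)\,dz.\tag{18}$$
By (10), there are $\epsilon_n\to0$ such that the event
$$\mathcal E=\{\|\Omega_0^{-1/2}Z_0Z_0^T\Omega_0^{-1/2}/N-I\|\le\epsilon_n\}$$
has probability tending to one. On $\mathcal E$, (13) with $Q=\Omega_0$ gives $\|w_*(z)\|\le C$ and $\|w(z)-w_*(z)\|\le C\epsilon_n$ on $\partial\mathcal D$.

Permuting the columns of $Z_0$ preserves its law and leaves $Z_0Z_0^T$ unchanged. So each of the vectors $1_{\mathcal E}w$, $1_{\mathcal E}w_*$ and $1_{\mathcal E}(w-w_*)$ has exchangeable coordinates. These coordinates sum to zero, because $Z_0$ is centered. Any such vector $v$ has Hermitian second-moment matrix
$$\frac{\mathrm E\|v\|^2}{N-1}\,(I-\mathbf 1\mathbf 1^T/N).$$
Consequently, for every real matrix $\Xi$ with $N$ rows that is independent of $Z_0$,
$$\mathrm E\|v^T\Xi\|^2\le\frac{\mathrm E\|v\|^2\;\mathrm E\|\Xi\|_F^2}{N-1}.\tag{19}$$

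Apply (19) with $\Xi=N^{-1/2}(X^T\tilde\gamma^T,\,X^T\gamma^T,\,Z_1^T)$, which satisfies $\mathrm E\|\Xi\|_F^2\le C$. Integration over the contour gives
$$\mathrm E\,1_{\mathcal E}\!\int_{\partial\mathcal D}\|w^T\Xi\|^2|dz|\le\frac CN,\qquad\mathrm E\,1_{\mathcal E}\!\int_{\partial\mathcal D}\|(w-w_*)^T\Xi\|^2|dz|\le\frac{C\epsilon_n^2}N.\tag{20}$$
The remaining factors in (18) are $u\times u$, do not depend on $a$, and are uniformly $O_p(1)$. Hence $a^T\Gamma_0^TG=O_p(n^{-1/2})$. Summing the first bound in (20) over an orthonormal basis of vectors $a$ gives the Frobenius bound.

By (16) and (20), replacing $w,\Gamma^Tg,\tilde\Psi$ in (18) by $w_*,g_*,\Psi$ costs $o_p(n^{-1/2})$. So does replacing $\tilde\gamma$ by $\gamma$, by (19) with $\Xi=N^{-1/2}X^T(\tilde\gamma-\gamma)^T$. By (15) and (17), the resulting integral is
$$N^{-1}\sum_ka_kZ_0^k\{\omega_kX^T\gamma^T\Omega^{-1}-(\gamma X+Z_1)^T(\omega_k\Omega^{-1}-I)\}U(\omega_k)^{-1}=a^T\Delta.\qquad\square$$

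**Proof of Theorem 1.**

*Step 1: selection.* Let $F=W^T\beta=W^T\Gamma\gamma$. Let $F^o$ be the least-squares coefficient of $W^TY$ on $X_{\mathcal A}$, padded with zero columns.

Since $\|\Sigma^{1/2}W\|\le C$, we have
$$\mathrm E\max_j\|W^T\varepsilon\nu_j\|\le C\sqrt{\log(2p)}.$$
Under (A3)(i), this is the sub-Gaussian maximal inequality. Under (A3)(ii), let $y_i$ be one coordinate of $W^T\varepsilon_i$ in the main part. Symmetrization and the Cauchy–Schwarz inequality give
$$\mathrm E\max_j\Big|\sum_i\nu_{ji}y_i\Big|\le2\sqrt{2\log(2p)}\;\mathrm E\max_j\Big(\sum_i\nu_{ji}^2y_i^2\Big)^{1/2}\le2\sqrt{2\log(2p)}\,(K\,\mathrm Ey_1^4)^{1/4}.$$

By (A2), the quantity $\sqrt{K/N}\,\|W^T\varepsilon\nu_j\|$ bounds $\|F_j^o-F_j\|$ for $j\in\mathcal A$. For $j\notin\mathcal A$, it bounds the norm of the gradient $(W^TY-F^oX)(X^j)^T/N$, which vanishes for $j\in\mathcal A$. By (A5), with probability tending to one, all these gradients have norm at most $\lambda_n/2$ and $\min_{j\in\mathcal A}\|F_j^o\|\ge2\tau_n$. We work on this event and follow the contraction argument of [22].

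Let $\mathcal M_t=\mathcal A_t\triangle\mathcal A$, and suppose that $|\mathcal M_t|\le q$, as is true for $t=0$. Put $D=F^{(t+1)}-F^o$. Comparing the objective in (4) at $F^{(t+1)}$ and at $F^o$ gives
$$\frac12\operatorname{tr}(DMD^T)\le\lambda_n\sum_{j\in\mathcal M_t}\|D_j\|-\frac{\lambda_n}2\sum_{j\notin\mathcal A\cup\mathcal A_t}\|D_j\|.$$
So (A2) applies with $J=\mathcal A\cup\mathcal A_t$, and $\|D\|_F\le2K\lambda_n|\mathcal M_t|^{1/2}$. Every $j\in\mathcal M_{t+1}$ has $\|D_j\|\ge\tau_n$. For large $n$, therefore,
$$|\mathcal M_{t+1}|\le(2K\lambda_n/\tau_n)^2|\mathcal M_t|\le|\mathcal M_t|/2.$$
At $t=\lfloor\log_2s\rfloor+1$, the set $\mathcal M_t$ is empty, and the next iterate has $D=0$. Thus $\Pr(\hat F=F^o)\to1$, and we replace $\hat F$ by $F^o$ below.

*Step 2: rank reduction.* The error $\delta=\hat F-F$ vanishes off $\mathcal A$, and $\delta_{\mathcal A}=W^T\varepsilon X_{\mathcal A}^TM_{\mathcal A}^{-1}/N$. Put $\delta_*=Z_1X_{\mathcal A}^TM_{\mathcal A}^{-1}/N$. For nonrandom $b\in\mathbb R^q$, (9) gives
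$$\mathrm E\|\delta_{\mathcal A}b\|^2\le C\|b\|^2/n,\qquad\mathrm E\|(\delta_{\mathcal A}-\delta_*)b\|^2=o(1)\|b\|^2/n.\tag{21}$$

By (9) and (A2), the rows of $R$ indexed by $\mathcal A$ form the matrix $M_{\mathcal A}B_{\mathcal A}^T+o(1)$. Hence $\delta R=O_p(n^{-1/2})$. Also $FR=\eta BMB^T+o(1)$ and $L=\Omega^{-1}\eta+o(1)$. It follows that $L^TFR$ has a bounded inverse and that $\hat P=P_\eta+o_p(1)$.

Let $\Pi=R(L^TFR)^{-1}L^TF$, whose $\mathcal A\times\mathcal A$ block is $\Pi_B+o(1)$. Since $F$ has rank $d$, we have $F=F\Pi$. By the definition of $\hat P$, we also have $(I-\hat P)\hat F\Pi=0$. These two facts give the exact identity
$$\Theta:=\hat P\hat F-F=\hat P\delta+(I-\hat P)\delta\Pi.\tag{22}$$
By (21), $\|\Theta\|_F=O_p(\sqrt{q/n})$, and for bounded $b$,
$$\Theta_{\mathcal A}b=\mathcal P(\delta_*)b+o_p(n^{-1/2})=O_p(n^{-1/2}).$$

Moreover, (22) gives $\|\Theta_j\|\le O_p(1)(\|\delta_j\|+n^{-1/2}\|F_j\|)$. By Step 1 and (A5), this is $o_p(\|F_j\|)$ uniformly in $j\in\mathcal A$. As $W^T\hat\beta_j=F_j+\Theta_j$, all active columns of $\hat\beta$ are nonzero with probability tending to one. The other columns are zero, which proves (b).

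*Step 3: cancellation of the bias.* Let $\hat\Delta=\Gamma_0^TG(\Gamma^TG)^{-1}$. The conclusions of Lemma 4 for $\Gamma_0^TG$ also hold for $\hat\Delta$. The factor $\Gamma^TG$ cancels in $G(W^TG)^{-1}$, so
$$\hat\beta=(\Gamma+\Gamma_0\hat\Delta)\hat\gamma,\qquad\hat\gamma=(W^T\Gamma+W^T\Gamma_0\hat\Delta)^{-1}(W^T\Gamma\gamma+\Theta).$$
The $u$ columns of $\Gamma_0^TW$ are nonrandom and tend to zero in norm. Lemma 4 therefore gives $W^T\Gamma_0\hat\Delta=o_p(n^{-1/2})$. Hence
$$\hat\gamma=\{I+o_p(n^{-1/2})\}\gamma+\{I+o_p(1)\}\Theta.$$
Since $\|\hat\Delta\|_F=O_p(\sqrt{r/n})$, part (a) follows. Writing $A$ as a sum of boundedly many rank-one matrices of bounded norm, we also obtain
$$\operatorname{tr}\{A^T(\hat\beta_{\mathcal A}-\beta_{\mathcal A})\}=\operatorname{tr}\big[A^T\{\Gamma\mathcal P(\delta_*)+\Gamma_0\Delta\gamma_{\mathcal A}\}\big]+o_p(n^{-1/2}).\tag{23}$$

*Step 4: the normal limit.* Index the main part by $i\in\{1,\dots,N\}$. Let $z_{1i}=\Gamma^T\varepsilon_i$ and $z_{0i}=\Omega_0^{-1/2}\Gamma_0^T\varepsilon_i$, without centering. Multiplied by $\sqrt N$, the leading term of (23) equals
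$$N^{-1/2}\sum_i\zeta_i-\sqrt N\,\bar z_1^TQ_3\bar z_0,\qquad\zeta_i=x_{i\mathcal A}^TQ_1z_{1i}+(\gamma x_i)^TQ_2z_{0i}+z_{1i}^TQ_3z_{0i}.$$
Here $Q_1\in\mathbb R^{q\times u}$ is nonrandom and bounded. The $k$th column of $Q_2$ is $\omega_k^{1/2}U(\omega_k)^{-1}\gamma_{\mathcal A}A^Tf_k$, and that of $Q_3$ is $I-\omega_k\Omega^{-1}$ times this vector. By (12), $\|Q_2\|_F+\|Q_3\|_F\le C\|A\|_F$, whatever $\Omega_0$ is. The centering term therefore has second moment $O(1/N)$.

The $\zeta_i$ are independent and centered. Their three summands are uncorrelated, because $z_{1i}$ and $z_{0i}$ are independent and centered. Note that
$$\Lambda+(I-\omega_k\Omega^{-1})\Omega(I-\omega_k\Omega^{-1})=U(\omega_k).$$
Together with the calculation at the start of the Appendix, this gives
$$N^{-1}\sum_i\mathrm E\zeta_i^2=\operatorname{vec}(A)^TV(M)\operatorname{vec}(A).$$
The right side tends to $\sigma^2$, since $\|V(M)-V(M^*)\|\to0$ by (A1), (A2) and (12).

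Finally, let $h_i=\|Q_1^Tx_{i\mathcal A}\|^2+\|\gamma x_i\|^2$. Then $\mathrm E\zeta_i^4\le C(1+h_i^2)$, $\sum_ih_i\le CN$, and $\max_ih_i=o(N)$. Thus $N^{-2}\sum_i\mathrm E\zeta_i^4\to0$. As $N/n\to1$, part (c) follows from Lyapunov's theorem, or from Chebyshev's inequality if $\sigma=0$. □

**Proof of Theorem 2.** We use the van Trees argument [9] along a direction that depends on the data, in the spirit of [1]. Projecting $\hat t$ onto $[-h/\sqrt n,h/\sqrt n]$ shows that it suffices to bound $n\mathrm E(\hat t-t)^2$ for estimators with values in that interval.

Fix $0<c<\min(1/4,\liminf r/n)$ and put $k=\lfloor cn\rfloor$. Let
$$\beta=(t,\theta^T,b,0,\dots,0)^T,\qquad\theta\in\mathbb R^k,\qquad b=(1-t^2-\|\theta\|^2)^{1/2}.$$
Give $\sqrt n\,t/h$ and the $\sqrt n\,\theta_j$ independent priors with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $b\ge1/2$ for large $n$.

Only the first $k+2$ responses are informative. In this proof, $y=n^{-1}\sum_iY_iX_i$ and $S=n^{-1}\sum_iY_iY_i^T$ are restricted to them. With $\mu=1-1/\omega\ne0$, the log-likelihood is, up to a term free of $\beta$,
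$$\ell=n(\beta^Ty-\mu\,\beta^TS\beta/2).$$

Put $\zeta=(S_{21},\dots,S_{k+1,1})^T$ and $\partial=\partial_t-\epsilon\,\zeta^T\nabla_\theta$, where the constant $\epsilon$ is chosen below. Let $f$ be the joint density of the parameters and the data. For fixed data, $\partial$ is a derivative in a constant direction, and $f$ and its gradient vanish on the boundary of the prior's support. Integration by parts gives
$$\mathrm E\{(\hat t-t)\,\partial\log f\}=1,\qquad\mathrm E(\partial\log f)^2=\mathrm E(-\partial^2\log f).$$
By the Cauchy–Schwarz inequality,
$$\mathrm E(\hat t-t)^2\ge1/\mathrm E(-\partial^2\log f).\tag{24}$$

We have $\partial\beta=(1,-\epsilon\zeta^T,\partial b)^T$, with $\partial b=(\epsilon\theta^T\zeta-t)/b$ and $\partial^2b=-\|\partial\beta\|^2/b$. Therefore
$$-\partial^2\ell/n=\mu(\partial\beta)^TS\,\partial\beta+\|\partial\beta\|^2(y-\mu S\beta)_{k+2}/b.$$
Given $\beta$, we have $\mathrm Ey=\beta$ and $\mathrm ES=\omega I+(2-\omega)\beta\beta^T$. Fixed linear forms in $y$ and bilinear forms in $S$ deviate from their means by $O(n^{-1/2})$ in every moment. Since $k+2\le n$, each moment of $\|S\|$ is bounded by a constant free of $n$ and $h$, and $\|\zeta\|\le\|S\|$. Thus, in every moment and uniformly over the prior's support,
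$$S_{11}=\omega+o(1),\qquad\partial b=o(1),\qquad(y-\mu S\beta)_{k+2}/b=1-2\mu+o(1).$$
As $t$ and the $\theta_j$ are $O(n^{-1/2})$, the variance formula for a product of two normal variables gives $\mathrm E(\zeta_j^2\mid\beta)=\omega^2/n+O(n^{-2})$ uniformly. Hence $\mathrm E\|\zeta\|^2\to c\omega^2$, and
$$\mathrm E(-\partial^2\ell)/n\le\mu\omega+1-2\mu-2\mu\epsilon c\omega^2+C\epsilon^2+o(1).$$

The density $\cos^2(\pi x/2)$ has Fisher information $\pi^2$. So the prior adds $\pi^2/h^2+\pi^2\epsilon^2c\omega^2+o(1)$. Since $\mu\omega+1-2\mu=\sigma_\omega^{-2}$,
$$\limsup_n\mathrm E(-\partial^2\log f)/n\le\sigma_\omega^{-2}-2\mu\epsilon c\omega^2+C\epsilon^2+\pi^2/h^2,$$
with $C$ free of $\epsilon$ and $h$. Choose $\epsilon=\mu c\omega^2/C$, and then $h$ large. The right side is then strictly below $\sigma_\omega^{-2}$, and (24) gives the stated bound.

If Theorem 1(c) held along all parameter sequences, the expectation of the bounded loss would have upper limit at most $\sigma_\omega^2$. This contradicts the bound. □

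**Proof of Theorem 3.** Here $y\sim N(\beta,I/n)$, and $nS_0$ is an independent Wishart matrix with identity scale and $n-2$ degrees of freedom. Since $r=o(n)$, we have $\|S_0-I\|=o_p(1)$ and $\|y\|=1+o_p(1)$. So $a=g^TS_0g$ and $b=g^TS_1^{-1}g$ lie in $[1/3,2]$ with probability tending to one.

Stationarity on the sphere gives $S_0g/a+S_1^{-1}g/b=2g$. Multiply by $S_0$ and use $S_0S_1^{-1}=I-yy^TS_1^{-1}$. This yields
$$\psi(S_0)g\in\operatorname{span}(y),\qquad\psi(x)=x^2/a-2x+1/b.\tag{25}$$
Let $v=y/\|y\|$. After a change of sign if needed, write $g=v\cos\phi+e\sin\phi$, where $e\perp v$ is a unit vector and $\phi\in[0,\pi/2]$. Let $D$ be the distance from $S_0^2v$ to $\operatorname{span}(v,S_0v)$. Projecting (25) onto the orthogonal complement of this span gives
$$D\cos\phi\le a\|\psi(S_0)\|\sin\phi\le C\sin\phi.$$

We use the bidiagonal model of the Wishart law [8]. In a suitable orthonormal basis starting with $v$, it states that $nS_0=JJ^T$ with $J$ lower bidiagonal. The diagonal entries of $J$ are distributed as $\chi_{n-2},\chi_{n-3},\dots$, and the subdiagonal entries as $\chi_{r-1},\chi_{r-2},\dots$. Hence
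$$D=J_{11}J_{21}J_{22}J_{32}/n^2=(r/n)\{1+o_p(1)\}.$$
It follows that $\sin\phi\ge cr/n$ with probability tending to one.

By equivariance, the vector $gg^Ty-y\cos^2\phi$ is spherically symmetric in $y^\perp$ given $y$, and its norm is at most $\|y\|$. Its inner product with $\beta$ thus has conditional second moment at most $\|y\|^2\|\beta-y\|^2/(r-1)=O_p(1/n)$. Also $\beta^Ty=1+O_p(n^{-1/2})$. Therefore
$$\beta^T\check\beta\le\max(0,\beta^Tgg^Ty)\le1-\sin^2\phi+O_p(n^{-1/2}).$$
Since $\sqrt n\,(r/n)^2\to\infty$, the theorem follows. □
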